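# How Far Can an Exactly-Symplectic Map Predict? A Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the prediction of integrable Hamiltonian dynamics by a symplectic map whose generating function is learned from data. Existing linear error bounds require accuracy on a complex neighborhood of the data, which training does not measure. We ask what the measured errors guarantee. If the one-step error is $\varepsilon$ and the Jacobian error is $\mu\ge\varepsilon$, both in root mean square, we prove that the mean error after $n$ steps is at most $C\varepsilon(n^{3/2}+\mu^{1/3}n^2)$. No analyticity, Diophantine or nondegeneracy assumption is needed. For every integrable system with nonconstant frequencies, and $\varepsilon$ below an explicit power of $\mu$, this bound is attained up to a constant until the error saturates, even by uniformly accurate models. The worst-case prediction horizon is then of exact order $\varepsilon^{-1/2}\mu^{-1/6}$.

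## 1. Introduction

Suppose time series are produced by an unknown symplectic map, $x_{i+1}=\phi(x_i)$, and are to be continued by iterating a learned map $\tilde\phi$. The GFNN method of Chen & Tao (2021) fits a generating function by least squares, which makes $\tilde\phi$ exactly symplectic. For integrable $\phi$, they give a prediction error of order $n\varepsilon$ for $n\lesssim1/\varepsilon$ and most initial conditions.

Their $\varepsilon$, however, is a supremum over a fixed *complex* neighborhood of the data. The loss is a mean square over *real* points, and a model with tiny loss can be huge on that neighborhood. This article asks **how much of the benefit of symplecticity is guaranteed by errors measured on real data**.

**Example 1.** Consider the rotor $(\varphi,I)\mapsto(\varphi+I,I)$ and a predictor that also adds $\varepsilon$ to $I$ at every step. Its Jacobian is perfect, yet its angle error is of order $\varepsilon n^2$, so it fails after about $\varepsilon^{-1/2}$ steps. No single-valued generating function can produce this uniform drift.

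One might hope that generating functions exclude such quadratic growth. In fact they reduce its coefficient, and the reduction is set by the Jacobian error.

**Theorem 1** (informal version of Thms. 2 and 3). *Consider an integrable system with nonconstant frequencies. Among generating functions with loss at most $\varepsilon^2$ and Jacobian error at most $\mu$, where $\varepsilon\le\mu^{5/2}\le1$, the largest mean prediction error within $n$ steps is of exact order*
$$\min\{1,\ \varepsilon n^{3/2}+\varepsilon\mu^{1/3}n^2\}.$$

**Main contributions:**

- (Upper bound) *A long-time guarantee from two mean-square errors, in any dimension.*
- (Lower bound) *Uniformly accurate models that attain it on a fixed fraction of initial conditions.*
- (Horizon) *The sharp horizon $\varepsilon^{-1/2}\mu^{-1/6}$. It becomes $\varepsilon^{-7/12}$ for models with bounded third derivatives, when at least two frequencies vary independently.*

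### 1.1 Related Works and Discussion

Linear error growth is classical for symplectic integrators (Calvo & Hairer, 1995; Hairer et al., 2006, Ch. X), and Chen & Tao (2021) carried that analysis over to learned maps. Closest to our question is Chen, Matsubara & Yaguchi (2022), who combine a generalization bound with KAM theory. They study the survival of invariant tori and do not estimate trajectory errors. Canizares et al. (2024) bound the energy error of a learned flow by its residual. Jacobian matching has been studied for general dynamics by Park et al. (2024) and Janvier et al. (2026).

KAM and Nekhoroshev theory in finite smoothness (Pöschel, 1982; Bounemoura, 2010) need uniform smallness of more than two derivatives. At the rough end, Du (2026) shows that orbits with linear momentum drift exist for $C^{1,\alpha}$-generic potential perturbations of twist maps, and that this can fail in $C^2$. We work at the $C^2$ level and below, and quantify the drift of sets of positive measure. We know of no earlier bound improving on $\varepsilon n^2$ under our hypotheses.

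Several ideas are borrowed. Lemma 1 is a relative of velocity averaging (Golse et al., 1988). Comparing orbits through maximal functions comes from Crippa & De Lellis (2008), and our doubling of time intervals is a sewing argument as in Catellier & Gubinelli (2016). The time scale $\mu^{-2/3}$ is the resonance-broadening time of Dupree (1966).

The lower bound uses accelerator modes (Chirikov, 1979), driven as in Veksler's microtron. Its model recurrence (8) was studied by Guarneri, Rebuzzini & Fishman (2006), who found the role of Gauss sums and the relevant scalings by first-order perturbation theory and numerics. We prove a scaling limit for that recurrence and embed it in a general integrable system.

## 2. Methods

### 2.1 Symplectic Map and Generating Function

Write $x=(p,q)\in\mathbb R^{2d}$, and absorb the time step into the generating function. Call $S\in C^2(\mathbb R^{2d})$ *admissible* if $\|\partial_1\partial_2S\|\le1/2$ everywhere, so that the implicit prediction step is solvable by contraction. Then
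$$a(q,P)=(P+\partial_1S(q,P),\,q),\qquad b(q,P)=(P,\,q+\partial_2S(q,P))$$
are diffeomorphisms whose Jacobian determinants have modulus in $[2^{-d},2^d]$. The map generated by $S$ is $b\circ a^{-1}$, which is symplectic.

The latent map $\phi=b\circ a^{-1}$ is generated by a smooth $S$ with $\sup\|\partial_1\partial_2S\|<1/2$. The learned map $\tilde\phi=\tilde b\circ\tilde a^{-1}$ is generated by an admissible $\tilde S$. Put $\Delta=\tilde S-S$.

We assume that $\phi$ is integrable on the data domain $\mathcal D$. That is, smooth action-angle variables are defined near $\overline{\mathcal D}$, in which $\mathcal D=\mathbb T^d\times B$, with $\mathbb T=\mathbb R/\mathbb Z$ and $B$ an open ball, and
$$\phi(\varphi,I)=(\varphi+\omega(I),I),\qquad \omega=\nabla H,\qquad A:=\nabla^2H .$$
Predictions start in $\mathcal D_0=\mathbb T^d\times B_0$, where $B_0$ is a smaller concentric ball.

### 2.2 Loss, Jacobian Error, and Prediction Error

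For $x$ uniform in $\mathcal D$, define
$$\mathcal L=\mathbb E\,|\nabla\Delta(a^{-1}x)|^2,\qquad \mathcal J=\mathbb E\,|\nabla^2\Delta(a^{-1}x)|^2 .$$
The first is exactly the expected GFNN loss on the pair $(x,\phi x)$. The second measures the error in the second derivatives, which determine the Jacobian of the map. The prediction error and its mean are
$$\operatorname{err}_n(x)=\max_{j\le n}|\tilde\phi^jx-\phi^jx|,\qquad \mathcal E_n=\frac1{|\mathcal D_0|}\int_{\mathcal D_0}\min\{1,\operatorname{err}_n(x)\}\,dx .$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on the latent system, the domains, and the exponent $\gamma$ below.

## 3. Global Error Analysis

**Theorem 2** (upper bound). *Let $0<\varepsilon\le\mu\le1$. If $\mathcal L\le\varepsilon^2$ and $\mathcal J\le\mu^2$, then for all $n\ge1$,*
$$\mathcal E_n\le C\varepsilon\,(n^{3/2}+\mu^{1/3}n^2).$$

**Theorem 3** (lower bound). *Suppose $r=\max_{B_0}\operatorname{rank}A\ge1$. Let $\gamma=(5r+2)/(3r)$ if $r\ge2$, and fix any $\gamma>7/3$ if $r=1$. Let $0<\mu\le1$, $0<\varepsilon\le\mu^\gamma$ and $n\ge1$. There is a smooth admissible $\tilde S$ with*
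$$\sup|\nabla\Delta|\le\varepsilon,\qquad\sup|\nabla^2\Delta|\le\mu,\qquad\sup|\nabla^3\Delta|\le C\mu^2/\varepsilon,$$
*such that, on a subset of $\mathcal D_0$ of volume at least $c$,*
$$\operatorname{err}_n\ge c\min\{1,\ \varepsilon(n^{3/2}+\mu^{1/3}n^2)\}.$$

In this range, the worst-case $\mathcal E_n$ therefore reaches a fixed small tolerance at $n\asymp\varepsilon^{-1/2}\mu^{-1/6}$. This holds whether $\varepsilon$ and $\mu$ are measured in mean square or uniformly.

The proofs are in the Appendix, and the intuition is as follows. Because the one-step error is a gradient, its effect on the frequencies sums to only $\varepsilon\sqrt t$ along $t$ steps of a typical true orbit. The angles then deviate by $\varepsilon t^{3/2}$. The error field varies on the length scale $\varepsilon/\mu$, so the predicted orbit feels the same errors as the true one until $\varepsilon t^{3/2}\approx\varepsilon/\mu$, that is, until $t\approx\tau=\mu^{-2/3}$.

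Volume preservation lets us restart the estimate every $\tau$ steps. The frequencies thus drift at mean speed at most $\varepsilon/\sqrt\tau=\varepsilon\mu^{1/3}$. Thm. 3 shows that all these blocks of $\tau$ steps can push in the same direction.

**Remark 1.** The loss alone gives $\mathcal E_n\le C\varepsilon n^2$, by (2) and (3) below. Thm. 3 with fixed $\mu$ shows that this cannot be improved. In particular, the informal Theorem 1 of Chen & Tao (2021) fails if its error is read as a supremum over real points. Our examples do not satisfy the complex-neighborhood hypothesis of their formal theorems.

**Remark 2.** Thm. 3 concerns finitely many steps in a compact set. Since tanh networks are $C^3$-dense on compact sets (Hornik et al., 1990), $\tilde S$ can be taken to equal such a network on any prescribed ball.

**Remark 3.** For $\mu^\gamma<\varepsilon\le\mu$, Thm. 2 holds but we do not claim it is sharp. Our results concern the expected loss and the worst model with that loss. They do not say which model an optimizer will find.

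## 4. Examples

### 4.1 A Degenerate System: 2-Body Problem

In Delaunay variables, the planar Kepler map with time step $h$ has $\omega=(hI_1^{-3},0)$. No frequency vector is Diophantine, so the theorems of Chen & Tao do not cover it. Take $h$ small, let $\mathcal D$ consist of ellipses with eccentricity away from $0$ and $1$, and cut off the Hamiltonian away from $\overline{\mathcal D}$. Then Thms. 2 and 3 apply with $r=1$.

### 4.2 Models with Bounded Third Derivatives

Let $r\ge2$. Consider models with $\mathcal L\le\varepsilon^2$ and $|\nabla^3\Delta|\le C_3$, for a large enough constant $C_3$ and small $\varepsilon$. The Gagliardo–Nirenberg inequality gives $\mathcal J\le C\varepsilon$. Since $\gamma\le2$, Thm. 3 applies with $\mu=\sqrt\varepsilon$. The worst case is therefore
$$\mathcal E_n\asymp\min\{1,\ \varepsilon n^{3/2}+\varepsilon^{7/6}n^2\},$$
and the horizon is of exact order $\varepsilon^{-7/12}$.

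## A. Mathematical Proof

On $\overline{\mathcal D}$, Euclidean distance is comparable to the flat distance in $(\varphi,I)$, which we denote by $\operatorname{dist}$.

### A.1 Proof of Thm. 2

Fix a ball $B_1$ with $B_0\Subset B_1\Subset B$. Extend $H$ from $\overline B$ to a smooth compactly supported function, so that $\phi$ acts on $M=\mathbb T^d\times\mathbb R^d$.

Define $\sigma\in C_c^2(M)$ by subtracting from $\Delta\circ a^{-1}$ its angle average, and then multiplying by a cutoff in $I$ that is supported in $B$ and equals $1$ on $B_1$. The chain rule, Poincaré's inequality on $\mathbb T^d$ and $\varepsilon\le\mu$ give $\|\sigma\|_{H^1}\le C\varepsilon$ and $\|\sigma\|_{H^2}\le C\mu$. Put
$$F=-A\,\partial_\varphi\sigma,\qquad u_t=\sum_{0\le j<t}F\circ\phi^j .$$

**Lemma 1.** *For $f\in C^1_c(M)$ and $t\ge1$,*
$$\Big\|\sum_{0\le j<t}(A\,\partial_\varphi f)\circ\phi^j\Big\|_2\le C\sqrt t\,\|\nabla f\|_2 .$$

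*Proof.* Let $f_k(I)$ be the Fourier coefficients of $f$. The square of the left side is
$$4\pi^2t\sum_{k\ne0}\int|Ak|^2|f_k|^2\,\mathcal F_t(k\cdot\omega)\,dI,\qquad \mathcal F_t(s)=\frac1t\Big|\sum_{0\le j<t}e^{2\pi \mathrm ijs}\Big|^2 .$$
The Fejér kernel is nonnegative with mean $1$, so $\mathcal F_t=1+\Psi'$ with $\Psi$ periodic and $|\Psi|\le1$. The term $1$ contributes at most $Ct\|\nabla f\|_2^2$.

Since $A$ is symmetric, $Ak\cdot\nabla_I[\Psi(k\cdot\omega)]=|Ak|^2\Psi'(k\cdot\omega)$. Hence
$$\int|Ak|^2|f_k|^2\Psi'=-\int\Psi\operatorname{div}(|f_k|^2Ak)\le C\int\big(|k||f_k||\nabla f_k|+|k||f_k|^2\big).$$
Sum over $k\neq0$ and use Cauchy–Schwarz. ∎

For $y=(\varphi,I)$ and $y'=(\varphi',I')$, define
$$\rho_t(y,y')=\operatorname{dist}(\varphi,\varphi')+\sqrt t\,|I-I'|+t\,|\omega(I)-\omega(I')| .$$

**Lemma 2.** *We have $\|u_t\|_2\le C\varepsilon\sqrt t$. Moreover, there is $\Gamma_t\ge0$ with $\|\Gamma_t\|_2\le C\sqrt{\varepsilon\mu t}$ and*
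$$|u_t(y)-u_t(y')|\le\rho_t(y,y')^{1/2}\,\big(\Gamma_t(y)+\Gamma_t(y')\big).$$

*Proof.* Lemma 1, applied to $\sigma$ and to its angle derivatives, gives $\|u_t\|_2\le C\varepsilon\sqrt t$ and $\|\partial_\varphi u_t\|_2\le C\mu\sqrt t$. Also $\partial_Iu_t=D_1+D_2A$, where
$$D_1=\sum_{j<t}(\partial_IF)\circ\phi^j,\qquad D_2=\sum_{j<t}j\,(\partial_\varphi F)\circ\phi^j=\sum_{m=1}^{t-1}\partial_\varphi(u_t-u_m).$$
So $w=|u_t|+|\partial_\varphi u_t|+t^{-1/2}|D_1|+t^{-1}|D_2|$ satisfies $\|w\|_2\le C\mu\sqrt t$.

We use the standard maximal function inequality (see Hajłasz, 1996). For $f\in C^1_c(M)$ there is $g\ge0$ with $\|g\|_2\le C\|\nabla f\|_2$ and $|f(y)-f(y')|\le\operatorname{dist}(y,y')(g(y)+g(y'))$. By a linear change of $I$, it holds with the same $C$ for any Euclidean norm on the factor $\mathbb R^d$.

Take a smooth partition of unity $\chi_\alpha(I)=\chi(\sqrt tI-\alpha)$, $\alpha\in\mathbb Z^d$, with $\chi$ compactly supported. Put $A_\alpha=A(\alpha/\sqrt t)$ and
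$$|(\dot\varphi,\dot I)|_\alpha^2=|\dot\varphi|^2+t|\dot I|^2+t^2|A_\alpha\dot I|^2 .$$
Within $t^{-1/2}$ of $\operatorname{supp}\chi_\alpha$ we have $t\|A-A_\alpha\|\le C\sqrt t$. This has two consequences:

- The differential of $\chi_\alpha u_t$ has $\alpha$-dual norm at most $Cw\,1_{\operatorname{supp}\chi_\alpha}$.
- If $\rho_t(y,y')<1$ and one of the two points lies in $\operatorname{supp}\chi_\alpha$, their $\alpha$-distance is at most $C\rho_t(y,y')$.

Let $g_\alpha$ be the function given by the maximal inequality for $\chi_\alpha u_t$ in the $\alpha$-norm, and set $g=|u_t|+C(\sum_\alpha g_\alpha^2)^{1/2}$. The supports have bounded overlap, so $\|g\|_2\le C\mu\sqrt t$ and
$$|u_t(y)-u_t(y')|\le\rho_t(y,y')\,(g(y)+g(y')).\tag{1}$$
The term $|u_t|$ in $g$ covers the case $\rho_t\ge1$.

Now take the geometric mean of (1) and the trivial bound $|u_t(y)|+|u_t(y')|$. This proves the claim with $\Gamma_t=\sqrt{\mu/\varepsilon}\,|u_t|+\sqrt{\varepsilon/\mu}\,g$. ∎

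For an initial point $x$, put
$$x_j=\tilde\phi^jx,\qquad y_j=a\tilde a^{-1}x_j,\qquad e=|\nabla\Delta|\circ a^{-1},\qquad e_j=e(y_j).$$
The maps $x\mapsto x_j$ and $x\mapsto y_j$ are injective, with Jacobian determinants at least $4^{-d}$ in modulus, *uniformly in $j$*. We use this in every change of variables below.

**Lemma 3.** *For each $n$ there is $\mathcal A\subset\mathcal D_0$ with*
$$|\mathcal D_0\setminus\mathcal A|\le Cn\varepsilon\tag{2}$$
*on which $x_j,y_j\in\mathbb T^d\times B_1$ for all $j\le n$. On $\mathcal A$, for indices at most $n$,*
$$\operatorname{dist}(x_j,y_j)\le Ce_j,\qquad \operatorname{dist}(y_{j+1},\phi y_j)\le C(e_j+e_{j+1}),\tag{3}$$
$$\omega(y_{s+m})-\omega(y_s)=\sum_{j=s}^{s+m-1}\big(F(y_j)+O(e_j^2)\big)+O(e_s+e_{s+m}).\tag{4}$$

*Proof.* With derivatives evaluated at $a^{-1}y_j$, the definitions give
$$x_j=y_j+(\partial_1\Delta,0),\qquad x_{j+1}=\phi y_j+(0,\partial_2\Delta).$$
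At fixed $q$, the map $a$ is $3/2$-Lipschitz and $\tilde a^{-1}$ is $2$-Lipschitz. Hence also $|x_j-y_j|\le3e(x_j)$.

Let $\mathcal A$ be the set where $\sum_{j\le n}[(e1_{\mathcal D})(x_j)+(e1_{\mathcal D})(y_j)]\le c$. Markov's inequality gives (2). For small $c$, induction along $x_0,y_0,x_1,\dots$ shows that the actions stay in $B_1$. Then (3) follows.

The Hamiltonian flow of $I_i$ is translation in $\varphi_i$, and it commutes with $\phi$. Since $a^{-1}y=(q(y),p(\phi y))$, differentiating along this flow gives
$$\partial_{\varphi_i}\sigma(y)=\partial_1\Delta\cdot\partial_pI_i(y)-\partial_2\Delta\cdot\partial_qI_i(\phi y).$$
By Taylor's formula, $I(x_{j+1})-I(x_j)=-\partial_\varphi\sigma(y_j)+O(e_j^2)$. Thus $\omega(x_{j+1})-\omega(x_j)=F(y_j)+O(e_j^2)$, and summing gives (4). ∎

*Proof of Thm. 2.* Write $\|\cdot\|$ for the norm of $L^1(\mathcal A)$. Then $\|e_j\|\le C\varepsilon$ and $\|e_j^2\|\le C\varepsilon^2$. Define
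$$R(t)=\max_{m\le t,\ s+m\le n}\Big\|\sum_{j=s}^{s+m-1}F(y_j)-u_m(y_s)\Big\|,$$
so that $R(1)=0$. For $m\le t\le\varepsilon^{-2}$, (4) and Lemma 2 give
$$\|\omega(y_{s+m})-\omega(y_s)\|\le R(t)+C\varepsilon\sqrt t.\tag{5}$$

By (3), the actions of $y_{s+m}$ and $\phi^my_s$ differ by at most $C\sum_{j=s}^{s+m}e_j$, and
$$\operatorname{dist}(y_{s+m},\phi^my_s)\le\sum_{j=s}^{s+m}\big(Ce_j+|\omega(y_j)-\omega(y_s)|\big).\tag{6}$$
Therefore $\|\rho_t(y_{s+m},\phi^my_s)\|\le Ct\,(R(t)+\varepsilon\sqrt t)$.

Split an interval of length at most $2t$ into lengths $m,m'\le t$, and use $u_{m+m'}=u_m+u_{m'}\circ\phi^m$. The error on the whole interval is at most $2R(t)+\|u_{m'}(y_{s+m})-u_{m'}(\phi^my_s)\|$. Lemma 2 and Cauchy–Schwarz give
$$R(2t)\le2R(t)+C\sqrt{\varepsilon\mu t}\,\sqrt{t\,(R(t)+\varepsilon\sqrt t)} .$$
In particular,
$$R(t)\le\varepsilon\sqrt t\quad\Longrightarrow\quad R(2t)\le2R(t)+C_1\varepsilon\mu^{1/2}t^{5/4}.\tag{7}$$

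Put $C_2=1+C_1/(2^{5/4}-2)$. Let $\tau$ be the largest power of two with $C_2\mu^{1/2}\tau^{3/4}\le1$, or $\tau=1$ if there is none. Then $\tau\asymp\mu^{-2/3}$ and $\tau\le\varepsilon^{-2}$. Induction using (7) gives
$$R(t)\le C_2\varepsilon\mu^{1/2}t^{5/4}\quad\text{and}\quad R(t)\le\varepsilon\sqrt t$$
for all powers of two $t\le\tau$. Applying (5) on consecutive blocks of length at most $\tau$, we obtain
$$\|\omega(y_j)-\omega(y_0)\|\le C\varepsilon\big(\sqrt j+j/\sqrt\tau\big)\le C\varepsilon\big(\sqrt j+\mu^{1/3}j\big).$$

Finally, $\operatorname{dist}(\phi^jy_0,\phi^jx_0)\le C(j+1)e_0$. By (3) and (6), on $\mathcal A$,
$$\operatorname{err}_n\le Cne_0+C\sum_{j\le n}\big(e_j+|\omega(y_j)-\omega(y_0)|\big).$$
Integrating this and adding (2) proves the theorem. ∎

### A.2 Proof of Thm. 3

We compose $\phi$ with a small Hamiltonian kick. The first lemma turns such a map into a generating function.

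**Lemma 4.** *Let $\psi$ be the time-one flow of $G\in C_c^\infty(\mathcal D_0)$, and put $[G]_i=\max_{1\le j\le i}\sup|\nabla^jG|$. If $[G]_2$ is small, then $\tilde\phi=\phi\circ\psi$ is generated by a smooth admissible $\tilde S$ with $|\nabla^i\Delta|\le C[G]_i$ for $i=1,2,3$.*

*Proof.* Gronwall's inequality gives $\|\psi-\mathrm{id}\|_{C^{i-1}}\le C[G]_i$. The map $\tilde\pi(x)=(q(x),p(\tilde\phi x))$ is $C^1$-close to $a^{-1}$ and equals it outside $\mathcal D_0$, so it is a diffeomorphism.

By symplecticity, $(p-P)\,dq+(Q-q)\,dP$ is closed on the graph $(P,Q)=\tilde\phi(p,q)$. It therefore equals $d\tilde S(q,P)$ for some $\tilde S$. Then $\nabla\Delta(\tilde\pi x)$ is the value at $(x,\tilde\phi x)$ of $(p-P,Q-q)-\nabla S(q,P)$. This is a fixed smooth function that vanishes on the graph of $\phi$. The chain rule gives the bounds, and admissibility follows. ∎

For even $\tau$ and $0<\lambda\le2$, define
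$$V_k(X)=\frac{\lambda}{2\pi\sqrt\tau}\sin\Big(2\pi X+\frac{\pi k^2}\tau-\frac\pi4\Big),$$
which is $\tau$-periodic in $k$. Consider the recurrence
$$v_{k+1}=v_k+V_k'(X_k),\qquad X_{k+1}=X_k+(v_{k+1}+\delta_k)/\tau .\tag{8}$$
A *cycle* runs (8) from $(X,v)$ at $k=-\tau/2$ up to $k=\tau/2-1$, and then applies the shift
$$(X,v)\mapsto\big(X-\tfrac12+\tfrac1{2\tau},\ v-1\big).\tag{9}$$
When all $\delta_k=0$, a cycle defines an entire area-preserving map $T_{\tau,\lambda}$. Put
$$w_k=(1+|k|/\sqrt\tau)^{-1},\qquad\bar w=\frac1\tau\sum_{|k|\le\tau/2}w_k\asymp\tau^{-1/2}\log\tau .$$

**Lemma 5.** *Let $\tau$ be large and $\delta=\max|\delta_k|$ small. Uniformly on the ball $|(X,v)|\le3$ in $\mathbb C^2$,*
$$v_k=v+\lambda1_{k>0}\cos2\pi(X+v/2)+O(\lambda w_k+\lambda\bar w+\delta),\tag{10}$$
*and the cycle ends at $T_{\tau,\lambda}(X,v)+O(\delta)$. Moreover, $T_{\tau,\lambda}$ is uniformly Lipschitz in $\lambda$, and as $\tau\to\infty$ it converges uniformly to*
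$$T_\lambda(X,v)=\big(X+\tfrac12(v+v'),\,v'\big),\qquad v'=v+\lambda\cos2\pi(X+v/2)-1 .$$

*Proof.* Let $g_k=\tau^{-1/2}e^{-\pi\mathrm i/4}\sum_{-\tau/2\le j<k}e^{\pi\mathrm ij^2/\tau}$. By van der Corput's lemma (Zygmund, 1959, Ch. V, §4), a sum $\sum e^{2\pi\mathrm if(j)}$ with $f'$ monotone and $|f'|\le1/2$ differs from the corresponding integral by $O(1)$. The Fresnel integral then gives $|g_k-1_{k>0}|\le Cw_k$.

Put
$$U_k(X)=\sum_{-\tau/2\le j<k}V_j'(X)=\lambda(\operatorname{Re}g_k\cos2\pi X-\operatorname{Im}g_k\sin2\pi X)$$
and $z_k=v_k-U_k(X_k)$. Then (8) becomes
$$X_{k+1}-X_k=\frac{z_k+U_{k+1}(X_k)+\delta_k}\tau,\qquad z_{k+1}-z_k=U_{k+1}(X_k)-U_{k+1}(X_{k+1}).$$
On bounded sets, both increments are $C/\tau$-Lipschitz in $(X_k,z_k,\lambda g_{k+1},\delta_k)$.

Replacing $g_k$ by $1_{k>0}$ and $\delta_k$ by $0$ gives free motion with a single kick $\lambda\cos2\pi X_0$ at $k=0$, where $X_0=X+v/2$. That solution is bounded, and its cycle map is $T_\lambda+O(1/\tau)$. There are fewer than $\tau$ steps, so all the claims follow from the discrete Gronwall inequality. ∎

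Define $\lambda_*=(1+1/(4\pi^2))^{1/2}$, and let $X_*\in(0,1/8)$ satisfy $\lambda_*\cos2\pi X_*=1$. Then $2\pi\lambda_*\sin2\pi X_*=1$, and $Z_*=(X_*,0)$ is a fixed point of $T_{\lambda_*}$. Distances between maps below are suprema on the complex ball of Lemma 5.

**Lemma 6.** *Fix $\theta\in(0,1)$. There are neighborhoods $\mathcal O$ of $Z_*$, and $\mathcal U$ of $T_{\lambda_*}$ among real-analytic area-preserving maps, with the following property for small $\eta$. Suppose $Z_0\in\mathcal O$, $T_i\in\mathcal U$, and*
$$|Z_{i+1}-T_iZ_i|+\|T_{i+1}-T_i\|\le\eta$$
*as long as $|Z_i-Z_*|\le1$. Then $|Z_i-Z_*|\le1$ for all $i\le c\eta^{-\theta}$.*

*Proof.* Along orbits of $T_{\lambda_*}$, the variable $s=X+v/2-X_*$ satisfies
$$s_{i+1}-2s_i+s_{i-1}=-s_i+b_2s_i^2+b_3s_i^3+\cdots,\qquad b_2=-2\pi^2,\quad b_3=\tfrac23\pi^2 .$$
The multipliers are $e^{\pm\pi\mathrm i/3}$, so there is no resonance of order at most four. Substituting $s_i=\varrho\cos i\alpha+b_2\varrho^2(\frac12-\frac14\cos2i\alpha)+\cdots$ gives
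$$2-2\cos\alpha=1-\tfrac34(b_2^2+b_3)\varrho^2+\cdots.$$
So the first Birkhoff coefficient is nonzero.

We use two standard facts of KAM theory.

- Such a fixed point is surrounded by arbitrarily small analytic invariant circles with nonzero twist, on which the map is analytically conjugate to a Diophantine rotation (Siegel & Moser, 1971, §§32–34).
- Such a circle persists, with the same rotation number, for all nearby analytic area-preserving maps. Its normalized parametrization is analytic on a fixed strip and Lipschitz in the map. This follows from the a posteriori estimate and local uniqueness in de la Llave et al. (2005).

Fix one small circle. For $T\in\mathcal U$, use coordinates $(\vartheta,J)$ near its continuation, where $\vartheta$ is the rotation angle. Take $J$ to be an outward normal coordinate, scaled so that the area element on $J=0$ is $d\vartheta\,dJ$. Area preservation gives
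$$\vartheta'=\vartheta+\alpha+O(J),\qquad J'=J+O(J^2).$$

Suppose $J'=J+f(\vartheta)J^m+O(J^{m+1})$ with $m\ge2$. Solve $g(\vartheta+\alpha)-g(\vartheta)=f-\bar f$, where $\bar f$ is the mean of $f$, and replace $J$ by $J-gJ^m$. Now $J'=J+\bar fJ^m+O(J^{m+1})$. We must have $\bar f=0$, since otherwise a nearby level curve would be mapped strictly inside or outside itself.

Iterating, we reach $J'=J+O(J^m)$ with $1-1/m\ge\theta$. These finitely many operations are uniformly bounded and Lipschitz in $T$.

Let $J_T$ equal $J$ outside the circle and $0$ inside. On a fixed neighborhood of the enclosed disc, $J_T(Z)$ is Lipschitz in $(T,Z)$ and comparable to the distance to the disc. It also satisfies $J_T\circ T\le J_T+CJ_T^m$. Thus $J_{T_i}(Z_i)$ starts at $0$, and grows by at most $C\eta$ per step while it is below $\eta^{1/m}$. ∎

We next find resonances on which to place the kicks. Put $L=\tau^{1/r}$.

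**Lemma 7.** *For small $c_1$ and large $\tau$, there are disjoint balls ("cells") of radius $c_1/(L\tau)$ in $B_0$, of total volume at least $c$, with the following property. For each cell there are $l\in\mathbb Z^d$ and $l'\in\mathbb Z$ such that, with $\nu(I)=l\cdot\omega(I)-l'$, throughout the cell*
$$|l|\asymp L,\qquad|l^TAl|\asymp L^2,\qquad \tfrac1{40}\le\tau\nu\le\tfrac15 .$$

*Proof.* A symmetric matrix of rank $r$ has an invertible principal $r\times r$ submatrix. After relabeling, there are therefore a ball $U\Subset B_0$ and an open cone $\mathcal C\subset\mathbb R^r\times\{0\}$ with two properties near $\overline U$. The functions $(\omega_1,\dots,\omega_r,I_{r+1},\dots,I_d)$ are coordinates, and $|l^TAl|\ge c|l|^2$ for $l\in\mathcal C$.

For $\ell\ge1$, consider the unimodular lattice
$$\big\{\big(l/\ell,\ \ell^r(l\cdot\omega(I)-l')\big):\ l\in\mathbb Z^r,\ l'\in\mathbb Z\big\}.$$
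A nonzero vector of length less than $\delta<1$ needs $0<|l|<\delta\ell$. There are at most $C(\delta\ell)^r$ such $l$, and each gives a short vector only for a set of $I\in U$ of volume at most $C\delta\ell^{-r}$. For a fixed small $\delta$, at least half of $U$ thus has no such vector. By Minkowski's second theorem, the covering radius there is at most a constant $R\ge1$, independent of $\ell$.

Take $\ell^r=20R\tau$. Fix $l_0$ such that the closed ball of radius $R$ about $l_0$ lies in $\mathcal C\setminus\{0\}$. A lattice point within $R$ of $(l_0,2R)$ gives $l\in\mathcal C$ with $|l|\asymp L$ and $\tau\nu(I)\in[1/20,3/20]$. Since $|\nabla\nu|\le CL$, a maximal disjoint family of balls centered at such points $I$ has the stated properties. ∎

**Lemma 8.** *Fix $\theta\in(0,1)$. Let $\tau$ be even and large, $N\ge1$ an integer, $0<\lambda\le\lambda_*$, and $K=NL\tau$. There is a smooth admissible $\tilde S$ with*
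$$|\nabla^i\Delta|\le C\lambda\tau^{-3/2}K^{i-2},\qquad i=1,2,3,\tag{11}$$
*and a subset of $\mathcal D_0$ of volume at least $c$ on which:*

*(a) $\operatorname{err}_{40\tau}\ge c\lambda/K$;*

*(b) if $\lambda=\lambda_*$, then $\operatorname{err}_n\ge c\min\{1,n^2/(K\tau^2)\}$ for $C_0\tau\le n\le c_0\tau(N\tau)^\theta$.*

*Proof.* We fix $c_1$ small and then take $\tau$ large. Put $\eta=1/(N\tau)$.

**Step 1: the kick.** Work in one cell, and mark values at its center by a subscript $\circ$. Let $\chi$ be a rescaled bump function supported in the cell and equal to $1$ on the concentric ball of half the radius. Fix $\zeta\in C_c^\infty(0,2)$ with $\sum_{m\in\mathbb Z}\zeta(t+m)=1$. Define
$$t_j=\frac{l\cdot\varphi-j/\tau}{\nu(I)},\qquad G=\kappa\,\chi(I)\sum_{j\in\mathbb Z}\zeta(t_j)V_j(-Nt_j),\qquad\kappa=-\frac{\nu_\circ^3}{N^2\,l^TA_\circ l}.$$
This is well defined on the torus because $V_{j+\tau}=V_j$. Call $\{0\le t_j<2\}$ *gate $j$*. The gates are disjoint, since $t_j-t_{j+1}=1/(\tau\nu)\in[5,40]$.

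We have $|\kappa|\asymp1/(\tau K^2)$, and $|\nabla^it_j|+|\nabla^i\chi|\le C(L\tau)^i$ on gate $j$. Hence $[G]_i\le C\lambda\tau^{-3/2}K^{i-2}$. Sum $G$ over the cells and apply Lemma 4 to obtain (11).

**Step 2: exact reduction.** Lift $l\cdot\varphi$ to $\mathbb R$ so that $\phi$ increases it by $\nu$, and hence increases each $t_j$ by $1$. Where $\chi=1$, the Hamiltonian on gate $j$ is $\kappa f_j(t_j)$, with $f_j(t)=\zeta(t)V_j(-Nt)$. Its flow preserves $t_j$ and has $\dot I=-\kappa f_j'\,l/\nu$. So $I$ moves on a line parallel to $l$.

On that line use the coordinate $Y=N/\nu$. It satisfies
$$\dot Y=-\beta f_j'/N,\qquad\beta=\Big(\frac{\nu_\circ}\nu\Big)^3\frac{l^TAl}{l^TA_\circ l},$$
$$\Big|\frac{dI}{dY}\Big|\asymp\frac1{K\tau},\qquad|\beta-1|\le Cc_1,\qquad\Big|\frac{d\beta}{dY}\Big|\le C\eta .\tag{12}$$
In particular, an orbit starting in the ball of a quarter of the radius stays where $\chi=1$ until $Y$ has changed by $c/\eta$.

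Define $E$ along the line by $dY/dE=\beta$. An orbit meets gate $j$ twice, at $t_j=t\in[0,1)$ and at $t+1$, and $f_j(t)+f_j(t+1)=V_j(-Nt)$. Let $E_j$, $Y_j$ and $\xi_j=-Nt_j \bmod 1$ be the values on arrival. Then, exactly,
$$E_{j+1}=E_j+V_j'(\xi_j),\qquad\xi_{j+1}=\xi_j+Y_{j+1}/\tau .$$
Consecutive arrivals are between $5$ and $40$ steps apart.

**Step 3: cycles.** For an integer $m$, define *frame $m$* by
$$k=j+m,\qquad X_k=\xi_j+\frac{j^2-k^2}{2\tau},\qquad v_k=Y_j-m .$$
Then $V_j'(\xi_j)=V_k'(X_k)$ and $X_{k+1}=X_k+v_{k+1}/\tau$ modulo $1$. Only $k \bmod\tau$ matters. At $k=\tau/2-1$, passing to frame $m+1$ resets $k$ to $-\tau/2$ modulo $\tau$ and applies exactly the shift (9).

Consider a cycle starting at $Z=(X,v)$ with $|Z-Z_*|\le1$. Let $\beta_0,E_0$ be the values at its start, and put $\hat v_k=v+\beta_0(E_j-E_0)$. Then $(X_k,\hat v_k)$ solves (8) with amplitude $\beta_0\lambda$ and, by (12),
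$$\delta_k=v_{k+1}-\hat v_{k+1}=O(\eta\,|\hat v_{k+1}-v|^2).$$
Since $\hat v_{k+1}$ depends only on earlier $\delta$'s, induction using (10) gives $\delta_k=O(\eta\lambda^2)$. Consequently:

- The true values $v_k$ satisfy (10), with amplitude $\beta_0\lambda$ and $\delta=O(\eta\lambda^2)$.
- The next cycle starts at $T_{\tau,\beta_0\lambda}Z+O(\eta)$, and $\beta$ has changed by $O(\eta)$.

**Step 4: initial conditions.** Shrink $\mathcal O$ to a square centered at $Z_*$, of side less than $1/4$, on which $\cos2\pi(X+v/2)\ge1/2$. Let $\Sigma$ be the set of states in the quarter-radius balls that are arriving at a gate and, in some frame, start a cycle in $\mathcal O$.

On a fixed fraction of each ball, the chords parallel to $l$ cover $Y$-intervals of length $\asymp N\tau$, which is large. So a fixed fraction of the actions have $Y$ close enough to an integer $m$. For these actions, $j\bmod\tau$ is determined, and a fixed fraction of $t_j\in[0,1)$ is allowed. Hence $|\Sigma|\ge c/\tau$.

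On $\Sigma$, the quantity $Y+j$ is within $1/8$ of $-\tau/2$ modulo $\tau$. Each gate increases it by $1+O(\tau^{-1/2})$, and at most $\tau/5$ further arrivals occur in $\tau$ steps. So no orbit returns to $\Sigma$ within that time. The sets $\tilde\phi^i\Sigma$, $0\le i<\tau$, are therefore disjoint, and their union has volume at least $c$. This union is our set of initial conditions. Each of its points lies in the part $k\le-\tau/4$ of a cycle that started in $\mathcal O$.

**Step 5: the error.** Let $\nu^{(i)},Y^{(i)}$ be the values after $i$ prediction steps, and let $\Theta_n\in\mathbb R^d$ be the lifted angle error. Then
$$l\cdot\Theta_n=\sum_{i=1}^n(\nu^{(i)}-\nu^{(0)})+O(nL[G]_1).$$
Since $\nu=N/Y$, this gives
$$CK|\Theta_n|\ge\frac1\tau\sum_{i=1}^n\tau^2\nu^{(i)}\nu^{(0)}\,(Y^{(i)}-Y^{(0)})-Cn\lambda\tau^{-3/2}.\tag{13}$$
The weights $\tau^2\nu^{(i)}\nu^{(0)}$ lie in $[40^{-2},5^{-2}]$. The increments of $\Theta_n$ are smaller than $1/4$, so $\operatorname{err}_n\ge c\min\{1,|\Theta_n|\}$. Values of $Y$ inside a gate differ from the arrival value by $O(\lambda\tau^{-1/2})$.

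For (a), let $n\le40\tau$ be the end of the first cycle. By (10), the gates with $k>0$ contribute at least $c\lambda$ to (13). All error terms together contribute $O(\lambda\bar w+\eta\lambda^2)$. Hence $K|\Theta_n|\ge c\lambda$ for large $\tau$.

For (b), the maps $T_{\tau,\beta\lambda_*}$ lie in $\mathcal U$, by Lemma 5 and (12). By Step 3 and Lemma 6, the first $c\eta^{-\theta}$ cycles start within distance $1$ of $Z_*$. The frame increases by one per cycle, so $Y-Y^{(0)}=i+O(1)$ during cycle $i$. In particular the orbit stays where $\chi=1$, as Step 3 requires.

Each cycle lasts between $4\tau$ and $40\tau$ steps. Thus (13) gives $K|\Theta_n|\ge c(n/\tau)^2-Cn/\tau$ for $n\le c_0\tau\eta^{-\theta}$, which proves (b). ∎

*Proof of Thm. 3.* Put $s=\frac32(\gamma-1)$. The choice of $\gamma$ gives $s\ge1+1/r$ and $rs>2$. Fix $\theta<1$ with $\theta(1-1/(rs))\ge1/2$.

Let $\tau$ be the least even integer above $C_*\mu^{-2/3}$, for a large constant $C_*$. Since $\varepsilon\le\mu^\gamma$,
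$$\mu/\varepsilon\ge c\tau^s\ge cL\tau.\tag{14}$$

*Short times: $n\le C_0\tau$.* Here it suffices to obtain an error of $c\min\{1,\varepsilon n^{3/2}\}$. For bounded $n$, apply Lemma 4 to $G=c\varepsilon\chi(I)I_1$, with $\chi$ a fixed cutoff equal to $1$ on a ball. The first step already has error at least $c\varepsilon$ there.

For larger $n$, apply Lemma 8(a) with an even $\tau'\in[n/80,n/40]$ and
$$N=1,\qquad K'=(\tau')^{1+1/r},\qquad\lambda=c\,\varepsilon K'(\tau')^{3/2}.$$
By (14), $K'\le C\mu/\varepsilon$. For small $c$ we thus have $\lambda\le1$, and (11) gives the three required bounds on $\Delta$. The error is at least $c\lambda/K'\ge c\varepsilon n^{3/2}$.

*Long times: $n\ge C_0\tau$.* Here it suffices to obtain an error of $c\min\{1,\varepsilon\mu^{1/3}n^2\}$. If $\mu/\varepsilon$ is bounded, the short-time case at time $\tau$ already gives an error of at least $c$. So assume $\mu/\varepsilon$ is large.

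Take $\lambda=\lambda_*$ and $N=\lceil\mu/(\varepsilon L\tau)\rceil$. By (14), $\mu/\varepsilon\le K\le C\mu/\varepsilon$. For large $C_*$, (11) gives the required bounds on $\Delta$. Also $L\le CK^{1/(rs)}$, so
$$(N\tau)^\theta=(K/L)^\theta\ge c\sqrt K .$$
Lemma 8(b) therefore applies up to a time of order $\tau\sqrt K$, at which the error is at least $c$. Since $\operatorname{err}_n$ is nondecreasing in $n$, for all $n\ge C_0\tau$,
$$\operatorname{err}_n\ge c\min\Big\{1,\frac{n^2}{K\tau^2}\Big\}\ge c\min\{1,\ \varepsilon\mu^{1/3}n^2\}.\qquad∎$$
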